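# On the domination number of uniform class cover catch digraphs on the line: a proof without integration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Priebe, DeVinney and Marchette found the exact distribution of the domination number of the class cover catch digraph when the two classes are independent samples from the same uniform distribution on a bounded interval. We give a short proof of their theorem for all sample sizes. The key quantity is the probability that $k\ge1$ uniform points lying between two consecutive points of the other class need two balls to cover them. Originally evaluated as a double integral, it appears here directly as the product $\frac23\cdot(1-4^{-(k-1)})\cdot\frac23$ of three elementary probabilities.

*Keywords:* Class cover catch digraph; Domination number; Exact distribution; Uniform sample

## 1. Class cover catch digraphs

Let $\mathscr X=\{X_1,\dots,X_n\}$ and $\mathscr Y=\{Y_1,\dots,Y_m\}$ be samples of real numbers, with $n,m\ge1$. The *ball* $B(x)$ of a point $x$ is the open interval with center $x$ and radius $\min_j|x-Y_j|$. We say that $x$ *catches* the points of $B(x)$.

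**Definition.** The *class cover catch digraph* $G$ has vertex set $\mathscr X$, with an edge from $X_i$ to $X_j$ whenever $X_i$ catches $X_j$. It is a *$\mathscr U(\mathbb R)$-random $\mathscr C_{n,m}$-graph* if all $n+m$ observations are independent and uniform on one bounded interval.

The model and its name are due to Priebe et al. (2001), whose main result, their Theorem 3, gives the law of its domination number. A strong law of large numbers was later proved by DeVinney and Wierman (2002), and a central limit theorem by Xiang and Wierman (2009). The work closest to this note is that of Ceyhan (2008, 2010, 2020), who extended the exact calculation to non-uniform data and to a two-parameter family of catch digraphs.

## 2. Domination number for random $\mathscr C_{n,m}$-graphs

**Definition.** The *domination number* $\gamma(G)$ is the least size of a set $D\subset\mathscr X$ such that every vertex outside $D$ is caught by a vertex of $D$.

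The difficulty in finding the law of $\gamma(G)$ lies in a single gap between consecutive points of $\mathscr Y$. Priebe et al. (2001, Lemma 3) describe the centers whose balls would cover the whole gap's sample in terms of its minimum and maximum. They compute the conditional probability that no observation is such a center, and integrate it against the joint density of the two extremes over a region that must be split in two. Ceyhan's derivations follow the same plan, and we know of none that departs from it.

Lemma 3 below replaces that calculation. We locate the observation that minimizes one piecewise linear function, and then the observation that maximizes another. Each probability involved is read off from ratios of lengths. The reduction to a single gap (Lemma 1) and the final summation follow Priebe et al. (2001). We prove both, so that no result of theirs is assumed.

Events of probability zero, such as ties or an observation falling on the boundary of an interval under discussion, are ignored throughout.

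## 3. $\mathscr U(\mathbb R)$-random $\mathscr C_{n,m}$-graphs

The points of $\mathscr Y$ cut the line into open intervals $I_1,\dots,I_{m+1}$, numbered from left to right. Let $N_j=|\mathscr X\cap I_j|$, and let $\gamma_j$ be the domination number of the subgraph induced by $\mathscr X\cap I_j$, with $\gamma_j=0$ if $N_j=0$.

For $2\le j\le m$, the balls centered in $I_j$ are determined by the endpoints of $I_j$. An affine change of coordinate, which preserves the digraph, turns $I_j$ into $(0,1)$ and these balls into

$$
B(x)=\begin{cases}(0,\,2x), & x\le \tfrac12,\\ (2x-1,\,1), & x\ge \tfrac12.\end{cases}\tag{1}
$$

**Lemma 1.** *We have $\gamma(G)=\gamma_1+\dots+\gamma_{m+1}$. If $N_j\ge1$, then $\gamma_j=1$ for $j\in\{1,m+1\}$, and $\gamma_j\in\{1,2\}$ for $2\le j\le m$.*

**Proof.** A ball is an interval that avoids $\mathscr Y$, so no edge joins two different $I_j$. In an unbounded $I_j$, the observation farthest from the finite endpoint catches all the others. In a bounded $I_j$, (1) shows that in each occupied half, the observation nearest the midpoint catches all observations of that half. □

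### 3.1. Main result

We use twice the following standard observation, familiar from races between independent exponential clocks.

**Lemma 2.** *Let $(T_1,C_1),\dots,(T_k,C_k)$, $k\ge1$, be i.i.d. pairs, where $T_i$ is a continuous real random variable and $C_i$ is a label from a finite set. Suppose that the conditional law of $T_i$ is the same for every value of the label. Then the label attached to the smallest $T_i$ has the law of $C_1$. The same holds for the largest $T_i$.*

**Proof.** The selected index is a function of $(T_1,\dots,T_k)$, which is independent of $(C_1,\dots,C_k)$. □

**Lemma 3.** *Let $k\ge1$, and let $\gamma$ be the domination number for $k$ independent uniform points of $(0,1)$, with balls given by (1). Then*

$$
P[\gamma=2]=\tfrac23\cdot\bigl(1-4^{-(k-1)}\bigr)\cdot\tfrac23 ,
$$

*and hence*

$$
\kappa(k):=P[\gamma=1]=\tfrac59+\tfrac49\,4^{-(k-1)}.
$$

**Proof.** *Step 1: the smallest key.* Give $x\in(0,1)$ the key

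$$
\tau(x)=\min\{x,\ |2x-1|,\ 1-x\}.
$$

The three expressions are the minimum on the first, middle and last third of $(0,1)$, respectively. Whichever third an observation lies in, its key is therefore uniform on $(0,\frac13)$. By Lemma 2, the observation $X_*$ with the smallest key lies in each third with probability $\frac13$.

Condition on the index and position of $X_*$, and put $s=\tau(X_*)<\frac13$. This constrains each of the other $k-1$ observations only by requiring its key to exceed $s$. They are thus independent and uniform on $\{\tau>s\}=L\cup R$, where

$$
L=\Bigl(s,\ \frac{1-s}{2}\Bigr),\qquad R=\Bigl(\frac{1+s}{2},\ 1-s\Bigr)
$$

are intervals of equal length.

If $X_*$ lies in the middle third, then $X_*=(1\mp s)/2$. Its ball is $(0,1-s)$ or $(s,1)$, which contains $L\cup R$, so $\gamma=1$. With the remaining probability $\frac23$, $X_*$ is $s$ or $1-s$. By reflection, it suffices to show that $\gamma=2$ has conditional probability $\frac23(1-4^{-(k-1)})$ when $X_*=s$.

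*Step 2: the highest score.* Give an observation $x$ the score $2x$ if $x<\frac12$, and the score $x$ if $x>\frac12$. Then

$$
\gamma=2\iff\text{the observation with the highest score lies in }R.
$$

Indeed, if the highest score belongs to some $x<\frac12$, then $B(x)=(0,2x)$ contains every observation. If it belongs to some $y\in R$, then no observation of the left half catches $y$. No observation $x\in R$ catches $X_*$ either, because $2x-1>s$. So no single observation dominates.

Split $L$ into its lower half $L_0$ and its upper half $L_1$. Doubling maps $L$ onto $(2s,1-s)$, and the upper half of this interval is exactly $R$. Each of the $k-1$ observations therefore behaves as follows.

| Location | Probability | Score, given the location |
|---|---|---|
| $L_0$ | $1/4$ | below $(1+s)/2$ |
| $L_1$ | $1/4$ | uniform on $R$ |
| $R$ | $1/2$ | uniform on $R$ |

The score $2s$ of $X_*$ is also below $(1+s)/2$.

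With probability $4^{-(k-1)}$, all $k-1$ observations lie in $L_0$, and then $\gamma=1$. Otherwise, condition on the nonempty set of indices of those in $L_1\cup R$. The highest score belongs to one of these observations. They are i.i.d., each lies in $R$ with probability $\frac23$, and their scores have the same law in both locations. By Lemma 2, the one with the highest score lies in $R$ with probability $\frac23$. This gives $\frac23(1-4^{-(k-1)})$, as required. □

To state the theorem, put $\alpha(d,k)=1\{d=\min(k,1)\}$ for integers $d,k\ge0$. Put also

$$
\beta(0,0)=1,\qquad \beta(1,k)=\kappa(k),\qquad \beta(2,k)=1-\kappa(k)\quad(k\ge1),
$$

with $\beta=0$ in all other cases. Since $\kappa(1)=1$, these agree on $d\in\{0,1,2\}$ with the functions $\alpha$ and $\beta$ of the original statement.

**Theorem 1** (Priebe et al., 2001, Theorem 3). *Let $n,m\ge1$, and let $G$ be a $\mathscr U(\mathbb R)$-random $\mathscr C_{n,m}$-graph. For every integer $d\ge0$,*

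$$
P[\gamma(G)=d]=\frac{n!\,m!}{(n+m)!}\sum_{\vec n}\sum_{\vec d}\alpha(d_1,n_1)\,\alpha(d_{m+1},n_{m+1})\prod_{j=2}^m\beta(d_j,n_j),
$$

*where $\vec n$ runs over the vectors in $\{0,\dots,n\}^{m+1}$ with sum $n$, and $\vec d$ runs over the vectors in $\{0,1,2\}^{m+1}$ with sum $d$.*

**Proof.** The possible values $\vec n$ of $\vec N=(N_1,\dots,N_{m+1})$ correspond bijectively to the sets of $n$ ranks that $\mathscr X$ can occupy in the pooled sample. All orderings of that sample are equally likely, so each $\vec n$ has probability $n!\,m!/(n+m)!$.

Now condition on $\mathscr Y$ and on which interval contains each $X_i$. The $X_i$ remain independent, and those in a bounded $I_j$ are uniform on it. Hence the $\gamma_j$ are mutually independent. By Lemmas 1 and 3, $\gamma_j$ has law $\alpha(\cdot,N_j)$ for $j\in\{1,m+1\}$ and law $\beta(\cdot,N_j)$ otherwise.

This joint law depends only on $\vec N$, so it is also the joint law given $\vec N$. Summing it over $d_1+\dots+d_{m+1}=d$ and averaging over $\vec n$ proves the formula. □

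## 4. Discussion

The proof accounts for each factor in Lemma 3. Two balls are needed exactly when the smallest key falls in an outer third, some other observation escapes the low-scoring quarter, and the highest score falls in the half opposite to $X_*$. For the limit $k\to\infty$, a factorization into two terms, each equal to $\frac23$ for uniform data, is already visible in Ceyhan (2008, Theorem 5.1). It is obtained there by asymptotic analysis of the double integral.

The same two steps apply when the factor 2 in (1) is replaced by any $r\ge2$. Write $u=\min(x,1-x)$, and let $x$ catch the points of $(0,1)$ within distance $ru$ of the endpoint nearer to $x$. An observation with $u>1/r$ catches everything, so condition on there being none, an event of probability $(2/r)^k$. Use the key $\min(u,1-ru)$, and the score $rx$ on the left half. Each factor $\frac23$ becomes $r/(r+1)$. The set $L_1$ becomes the top fraction $1/r$ of $L$, so $L_0$ has probability $(r-1)/(2r)$. Thus

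$$
P[\gamma=2]=\Bigl(\frac2r\Bigr)^{k}\Bigl(\frac r{r+1}\Bigr)^{2}\Bigl(1-\Bigl(\frac{r-1}{2r}\Bigr)^{k-1}\Bigr),
$$

which is the case $r\ge2$ of Ceyhan (2010, Theorem 3.3).

Both uses of Lemma 2 rely on linear maps carrying uniform laws to uniform laws. We make no claim for general densities or for higher dimensions.
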